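# Does Change Detection Without Forced Exploration Keep Detecting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study QCD+, a procedure that restarts a stationary bandit algorithm at every alarm of a change detector and uses no forced exploration. We consider geometric change-points, with order $T^{1-\xi}$ changes in $T$ steps and one arm whose mean never changes. We prove that QCD+ with UCB or klUCB raises only polylogarithmically many alarms and then plays the unchanging arm, however rarely that arm is the best. For two arms we find the exact exponent: the number of alarms is $(\log T)^{\gamma+o(1)}$ for an explicit $\gamma$. Adding the detector can therefore multiply the regret of the base algorithm by an arbitrarily large factor. Revealing the mean of the unchanging arm does not rescue the method. With Thompson sampling as the base, a constant fraction of the changes can then be detected, yet the long-run reward is exactly that of the best fixed arm.

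## 1 INTRODUCTION

In a Piecewise Stationary Multi-Armed Bandit (PS-MAB), the means of the arms jump at unknown times. A common way to reuse a stationary algorithm in this setting is to monitor its rewards with a Quickest Change Detection (QCD) test and restart it at each alarm.

Such methods fall into two groups. Most add *forced exploration*, so that the test receives samples from every arm (Liu et al., 2018; Cao et al., 2019; Besson et al., 2022). Others rely only on the pulls of the base algorithm. Guarantees for the second group are known when the changes are global, meaning that they affect all arms together (Mukherjee and Maillard, 2019; Komiyama et al., 2024).

Gerogiannis et al. (2024) proved that the tests of the black-box method MASTER (Wei and Luo, 2021) cannot fire at *short* horizons. The strongest performer in their experiments was QCD+, a method of the second group, which they did not analyze. It beat both forced exploration and their Random Restarts (RR) baseline. We ask the converse question about this method: does its test keep firing at *long* horizons?

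Existing lower bounds do not decide this. Garivier and Moulines (2011) show that logarithmic stationary regret forces regret $\Omega(T/\log T)$ on some instance with two changes. Mendelson and Tadmor (2025) construct deterministic one-change instances on which UCB, without a detector, has linear regret. These results concern isolated, badly timed changes. They leave room for a procedure that is often late but still catches a constant fraction of randomly placed changes.

Our starting point is a known fact about stationary bandits. An anytime algorithm over-samples a suboptimal arm with a small but non-negligible probability (Audibert et al., 2009; Salomon and Audibert, 2011; Fan and Glynn, 2021). We show that restarting at alarms repeats the experiment until this accident happens, and that no alarm follows it. Our contributions are:

- We prove that QCD+ raises polylogarithmically many alarms when one arm never changes, and we find the exact limit of its regret per step.
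- We determine the exponent of the number of alarms for UCB and klUCB on two arms.
- We show that QCD+ can be worse than its own base algorithm by any factor.
- We prove that QCD+ with Thompson sampling, when told the mean of the unchanging arm, earns exactly as much per step as the best fixed arm. The proof rests on an identity for Thompson sampling that holds for arbitrary reward sequences.

## 2 PRELIMINARIES

**Notation**: The Bernoulli relative entropy is $\mathrm{kl}(x,y)$, the average of $x_i,\dots,x_j$ is $\bar x_{i:j}$, and $x_+=\max\{x,0\}$. Limits are taken as $T\to\infty$ with all other parameters fixed. Positive constants $c,C$ may depend on those parameters and may change between lines. The symbol $\tilde{\mathcal O}$ hides powers of $\log T$.

### 2.1 Problem Formulation And Definitions

We use the geometric change-points of Gerogiannis et al. (2024).

**Definition 1.** There are $K\ge2$ Bernoulli arms, a finite set $\Theta\subset(0,1)^K$, and a distribution $Q$ with full support on $\Theta$. The first mean vector $\theta_1$ is drawn from $Q$. At each later step, $\theta_t$ is redrawn from $Q$ with probability $\eta=T^{-\xi}$, where $\xi\in(0,1)$, and otherwise equals $\theta_{t-1}$. A *segment* is a maximal interval on which $\theta_t$ is constant. If arm $A_t$ is pulled at step $t$, the dynamic regret is
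$$\mathrm{Reg}_{\mathrm D}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\theta_t(a)-\theta_t(A_t)\Big).$$

**Assumption 1.** Arm 1 is *quiet*: it has the same mean $m$ in every $\theta\in\Theta$. It is the best arm in at least one $\theta\in\Theta$. Every other arm takes at least two values, and no value is taken by two different arms.

The expected number of segments is then of order $T^{1-\xi}$. The simplest case is the following.

**Definition 2.** In the *two-level problem*, $K=2$ and $u<m<v$. Under $Q$, arm 2 has mean $v$ with probability $\pi\in(0,1)$ and mean $u$ otherwise. Steps and segments are called *high* or *low* accordingly.

### 2.2 The QCD+ Algorithm

QCD+ runs a base algorithm in *epochs*. After each pull, it takes the rewards $x_1,\dots,x_n$ that the pulled arm has produced in the current epoch. It raises an alarm if
$$\max_{1\le k<n}\Big[k\,\mathrm{kl}(\bar x_{1:k},\bar x_{1:n})+(n-k)\,\mathrm{kl}(\bar x_{k+1:n},\bar x_{1:n})\Big]\ \ge\ \beta(n):=\log(4n^{3/2}/\delta).$$
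An alarm erases all data and starts a new epoch. We take $\delta=T^{-c_0}$ for any fixed $c_0>0$. The number of epochs is denoted by $N$; it exceeds the number of alarms by at most one.

UCB and klUCB first pull each arm once. At *age* $t$, meaning the $t$-th step of the epoch, they maximize the index
$$U_a(t)=\max\{q\ge\hat\mu_a:\ n_a\,d(\hat\mu_a,q)\le f(t)\},$$
where $n_a$ and $\hat\mu_a$ are the count and empirical mean of arm $a$. For UCB, $d(x,q)=(q-x)^2/2$ and $f(t)=\log t$. For klUCB, $d=\mathrm{kl}$ and $f(t)=\log t+3\log\log t$. In both cases,
$$\hat\mu_a\le U_a(t)\le\hat\mu_a+\sqrt{8\log t/n_a}.\tag{1}$$

For two arms, our first theorem needs only the following properties.

**Assumption 2.** The base algorithm does not use $T$, and:

1. On each stationary Bernoulli problem with a unique best arm, it makes $\mathcal O(\log t)$ suboptimal pulls in $t$ steps, in expectation.
2. For each $z>0$ there is $c>0$ such that, if $n_a,n_b\ge n$ and $\hat\mu_a\le\hat\mu_b-z$, it pulls $a$ at age $t$ with probability at most $(2t)^{1/c}e^{-cn}$.

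Part 1 holds for UCB (Auer et al., 2002), klUCB (Garivier and Cappé, 2011) and Thompson sampling with uniform priors (Agrawal and Goyal, 2013). Part 2 follows from (1) for the first two, and from concentration of Beta distributions for the third.

## 3 THEORETICAL ANALYSIS

All proofs are given in the Appendix.

### 3.1 QCD+'s Change Detection

**Theorem 1.** *Let Assumption 1 hold. Suppose that the base is UCB or klUCB, or that $K=2$ and the base satisfies Assumption 2. Then*
$$\mathbb E[N]\le(\log T)^C,$$
*and the expected number of pulls of arms other than the quiet arm is $\tilde{\mathcal O}(T^\xi+T^{1-\xi})$. Consequently,*
$$\frac{\mathrm{Reg}_{\mathrm D}(T)}{T}\ \longrightarrow\ \mathbb E_Q\Big[\max_a\theta(a)\Big]-m.$$

The main ingredient is the following lemma.

**Lemma 1.** *Under the hypotheses of Theorem 1, an epoch that begins while the quiet arm is best is the last epoch with probability at least $(\log T)^{-C}$.*

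Order $\log\log T$ unlucky early rewards from the quiet arm make the base pull another arm far more than $\log T$ times. The base soon recovers, but it is then too confident to revisit that arm before the horizon. Once this has happened to every other arm, the detector receives only stationary data.

The polylogarithmic order is correct, and the exponent can be identified.

**Theorem 2.** *In the two-level problem with UCB or klUCB as the base, let*
$$\gamma=\inf_{0\le x<u}\frac{\mathrm{kl}(x,m)}{d(x,u)}.$$
*Then $\mathbb E[N]=(\log T)^{\gamma+o(1)}$, and $\log N/\log\log T\to\gamma$ in probability. For klUCB, $\gamma=\log(1-m)/\log(1-u)$. For UCB, $\gamma\ge4(m/u)^2$.*

**Remark 1.** This ratio of divergences also governs the regret tail in stationary bandits (Fan and Glynn, 2021). There it describes a rare event, whereas here it determines the typical behavior. It does not depend on $\xi$, $\pi$, $v$ or $c_0$. For $u=0.3$ and $m=0.5$, it is about $1.94$ for klUCB and more than $11$ for UCB.

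### 3.2 QCD+'s Performance Analysis

Under Assumption 1, RR with either index policy has regret $\tilde{\mathcal O}(T^{1-\xi/2})$ (Gerogiannis et al., 2024, Theorem 2 and its proof). It therefore overtakes QCD+ unless the quiet arm is always best. Even never restarting can be better.

**Corollary 1.** *In the two-level problem, UCB and klUCB without restarts have regret at most $5(1-\pi)T/(v-m)+o(T)$. Inside QCD+, their regret is $\pi(v-m)T+o(T)$. The ratio is unbounded as $\pi\to1$.*

### 3.3 Revealing The Quiet Arm

The accident in Lemma 1 starts with an underestimate of $m$, so we now give $m$ to the base. Let $\mathrm{TS}_m$ denote Thompson sampling with this knowledge. After $s$ successes and $r$ failures of arm 2, it draws $\vartheta\sim\mathrm{Beta}(s+1,r+1)$ and pulls arm 2 if and only if $\vartheta>m$.

**Theorem 3.** *In the two-level problem, QCD+ with base $\mathrm{TS}_m$ satisfies*
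$$\frac{\mathrm{Reg}_{\mathrm D}(T)}{T}\ \longrightarrow\ \min\{\pi(v-m),\ (1-\pi)(m-u)\},$$
*which is the regret per step of the best fixed arm. If $\pi v+(1-\pi)u>m$, then $\mathbb E[N]$ is of order $T^{1-\xi}$.*

In the latter case the detector fires for a constant fraction of the changes. However, the reward saved in low segments is lost again through late returns to arm 2. To express this balance, let $p(s,r)=\Pr\{\vartheta>m\}$ and define
$$V=\frac{1-p}{p},\qquad X(s,r)=(1-m)\sum_{j\ge0}V(s+j,r).$$
The odds $V$ are a standard tool in the analysis of Thompson sampling (Agrawal and Goyal, 2013). We call $X$ the *debt*. It is the expected regret still to be paid if arm 2 were to return 1 from now on.

**Lemma 2.** *There is a function $e(s,r)$ with $0\le e\le C/\max\{\sqrt{s+r+1},\,\log(1/p)\}$, where $C$ depends only on $m$, such that*
$$X(s+1,r)-X(s,r)=-(1-m)V,\qquad X(s,r+1)-X(s,r)=mV+e/p.$$
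*Hence, in a step where arm 2 has any mean $\mu\in[0,1]$, the expected change of the debt is*
$$(1-p)(m-\mu)+(1-\mu)e.\tag{2}$$

The first term in (2) is exactly what $\mathrm{TS}_m$ expects to gain in that step over pulling arm 2. This has a consequence that does not involve change detection.

**Corollary 2.** *Let arm 2 have arbitrary fixed means $\mu_1,\dots,\mu_T\in[0,1]$. Without restarts, the expected reward of $\mathrm{TS}_m$ is at least $\max\{mT,\sum_t\mu_t\}-\mathcal O(T/\log T)$.*

Lewi et al. (2020) analyze Thompson sampling on arbitrary bit sequences with full feedback. Here a reward of arm 2 is seen only when that arm is pulled.

## 4 SUMMARY AND OUTLOOK

When one arm is quiet, the test of QCD+ with UCB or klUCB stops firing, and the procedure settles on that arm. With $\mathrm{TS}_m$ as the base the test can keep firing, but the procedure gains nothing to first order over a fixed arm.

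Our results are asymptotic, and we have not run simulations. They are consistent with the experiments of Gerogiannis et al. (2024), whose benchmarks have no quiet arm. The large exponent for UCB also suggests that its failure may require very long horizons. Two questions remain: how long those horizons are, and what the exact regret is when all arms change at comparable rates.

## APPENDIX A: THEORETICAL PROOFS

### A.1 Theory Preliminaries

We take $T$ large, set $h=\lceil\log T\log\log T\rceil$, and call a probability *negligible* if it is $\mathcal O(T^{-c})$. Let $g$ be the smallest distance between distinct elements of $\{0,1\}\cup\{\theta(a):\theta\in\Theta,\ a\le K\}$. At the start of an epoch, the future depends on the past only through the current mean vector. Probabilities concerning one epoch are conditional on that past.

We use two standard facts about i.i.d. Bernoulli$(\mu)$ samples and $y<\mu$. First, with positive probability every running average is at least $y$. Second,
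$$\Pr\{\bar x_{1:j}\le y\text{ for some }j\ge n\}\le e^{-n\,\mathrm{kl}(y,\mu)},\tag{3}$$
and the same bound holds for upper deviations.

**Lemma 3.** *(a) On $T$ i.i.d. Bernoulli samples, the probability of an alarm is negligible.*

*(b) Suppose $x_1,\dots,x_n$, with $h\le n\le T$, have raised no alarm. Then every $\bar x_{1:j}$ with $h\le j\le n$, and the average of any $h$ consecutive samples, is within $w=\sqrt{2\beta(T)/h}=o(1)$ of $\bar x_{1:h}$.*

**Proof**: (a) Let $\mu$ be the mean. The pooled average minimizes $k\,\mathrm{kl}(\bar x_{1:k},\cdot)+(n-k)\,\mathrm{kl}(\bar x_{k+1:n},\cdot)$. So the statistic at split $k$ is at most $Y_k+Z_k$, where
$$Y_k=k\,\mathrm{kl}(\bar x_{1:k},\mu),\qquad Z_k=\max_{j\le T}j\,\mathrm{kl}(\bar x_{k+1:k+j},\mu)$$
are independent. By (3), $\Pr\{Y_k\ge z\}\le2e^{-z}$. Applying (3) to $\mathcal O(\log T)$ ranges $j\in[i,1.1i]$ gives $\Pr\{Z_k\ge z\}\le Ce^{-0.9z}\log T$. Hence $\mathbb E\,e^{3(Y_k+Z_k)/4}\le C\log T$. As $\beta$ is increasing, the alarm probability is at most $C\log T\sum_k(\delta k^{-3/2})^{3/4}\le C\delta^{3/4}\log T$.

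(b) For $j>h$, apply Pinsker's inequality to the test at length $j$ with splits $h$ and $j-h$. Both $\bar x_{1:h}$ and $\bar x_{j-h+1:j}$ are within $w/2$ of $\bar x_{1:j}$. ∎

Call an epoch *regular* if the following hold during it:

- **(R1)** Any $h$ consecutive rewards of one arm within one segment average within $g/16$ of their mean.
- **(R2)** Arm $a$ is never pulled when some $b$ has $n_a,n_b\ge h$ and $\hat\mu_a\le\hat\mu_b-g/2$.

Since $h/\log T\to\infty$, Hoeffding's inequality and Assumption 2 show that an epoch is irregular with probability at most $T^{-3}$.

An arm is *marked with $y$* once the epoch has pulled it $h$ times, without an alarm, within one segment in which its mean is $y$. Put $\ell=Kh+1$.

**Lemma 4.** *In a regular epoch:*

*(i) No arm is marked with two values.*

*(ii) If two arms are marked, the one with the lower value is not pulled again.*

*(iii) Suppose $a$ is marked with $y$, and the epoch then survives $\ell$ steps of a segment with $\theta(a)\ne y$. Then some arm $b$ is marked with $\theta(b)>y$.*

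**Proof**: By (R1) and Lemma 3(b), the empirical mean of an arm marked with $y$ stays within $g/16+2w\le g/8$ of $y$. This gives (i), and with (R2) it gives (ii). In (iii), some arm $b$ is pulled $h+1$ times in the $\ell$ steps, so it is marked with $\theta(b)$ and pulled afterwards. By (i), $b\ne a$. By (ii) and Assumption 1, $\theta(b)>y$. ∎

### A.2 Proof Of Lemma 1

Let the epoch begin in a vector $\theta$ whose best arm is the quiet arm. Run the base alone on the stationary problem $\theta$, and let $\rho$ be the probability that it pulls every arm $h$ times by age $h^C$.

The following events have negligible probability: a change by age $h^C$, an alarm before the first change, an alarm ever being raised on the quiet arm, and irregularity. Outside them, $h$ pulls of every arm by age $h^C$ leave every arm marked. By Lemma 4(ii), only the quiet arm is pulled afterwards. Thus the epoch is the last with probability at least $\rho$ minus a negligible term. It remains to prove $\rho\ge h^{-C}$ for a suitable $C$.

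*Two arms, general base.* We use the change of measure of Salomon and Audibert (2011). Write $\theta=(m,u)$ and $\theta'=(u/2,u)$. Let $E$ be the event that arm 1 is pulled at most $C_1\log h$ times in the first $2h$ steps. For large $C_1$, Assumption 2 and Markov's inequality give $\Pr_{\theta'}(E)\ge1/2$. On $E$, the likelihood ratio of $\theta$ to $\theta'$ is at least $\min\{m,1-m\}^{C_1\log h}$. So $\Pr_\theta(E)\ge h^{-C_2}$, and on $E$ arm 2 gets $h$ pulls.

Under $\theta$, arm 1 has fewer than $h$ pulls at age $t\ge2h$ with probability $\mathcal O(\log t/t)$. Taking $t=\lceil h^{C_2+2}\rceil$ completes this case.

*Any number of arms, index policies.* Relabel the arms so that their means are $y_1<\dots<y_K$. For a large integer $b$, set
$$t_j=h^{b^j},\qquad k_1=0,\qquad k_{j+1}=\lceil128g^{-2}\log t_j\rceil\quad(1\le j\le K).$$
Consider the event that, for each arm $j$:

- its first $k_j$ rewards are zero;
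- the running averages of its later rewards are all at least $y_j-g/8$;
- those averages are at most $y_j+g/4$ from the $n_0$-th on.

For a large constant $n_0$, this event has probability at least $c\,g^{k_1+\dots+k_K}\ge h^{-C}$. We show that on it, arm $j$ gets $h$ pulls at ages in $[t_j/2,t_j]$.

The lowest arm always has index at least $7g/8$. An arm $i>j$ with exactly $k_{j+1}$ samples has seen only zeros, so by (1) its index is at most $g/4$ up to age $t_j$. It is therefore pulled at most $k_{j+1}$ times by then.

Next, $U_j(t)\ge y_j-g/4$ for $t\ge t_j/2$. If $n_j\ge8k_j/g$, this already holds for $\hat\mu_j$. Otherwise, $n_j\,d(0,y_j)\le\log(t_j/2)$ for large $b$, which gives $U_j(t)\ge y_j$.

Finally, an arm $i<j$ with at least $k_{j+1}$ samples has $\hat\mu_i\le y_i+g/4$. Up to age $t_j$, its index is then at most $y_i+g/2<y_j-g/4$. So every arm other than $j$ is pulled at most $k_{j+1}=\mathcal O(\log h)$ times in $[t_j/2,t_j]$, and arm $j$ gets at least $h$ pulls. ∎

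### A.3 Proof Of Theorem 1

Fix $\theta^\circ\in\Theta$ in which the quiet arm is best. Suppose an epoch begins in a vector whose best arm $a$ has mean $y>m$. By Assumption 2 and Lemma 3(a), with probability $1-o(1)$ the epoch is regular, marks $a$ within $2h$ steps, and raises no alarm in this segment.

With probability at least $Q(\theta^\circ)-o(1)$, the next segment has vector $\theta^\circ$ and length greater than $\ell$. All means there are below $y$, so Lemma 4(iii) forces an alarm within $\ell$ steps. The next epoch then begins in $\theta^\circ$, unless the horizon has been reached.

Together with Lemma 1, this shows that any given epoch or its successor is the last with probability at least $h^{-C}$. Hence $\mathbb E[N]\le2h^C$.

To count pulls, we may assume that all epochs are regular, at an expected cost of $o(1)$. An arm $a\ne1$ that is not yet marked gets at most $h$ pulls in each intersection of a segment with an epoch. These pulls total at most $Kh(\mathbb E[N]+\eta T)$ in expectation.

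Suppose $a$ becomes marked with $y$. Since $a$ takes at least two values, the expected wait until $\ell$ steps of a segment with $\theta(a)\ne y$ have elapsed is $\mathcal O(1/\eta)$. By Lemma 4(ii) and (iii), the epoch does not pull $a$ after that. These pulls total $\mathcal O(\mathbb E[N]/\eta)$ in expectation.

The sum of the two bounds is $\tilde{\mathcal O}(T^{1-\xi}+T^\xi)$. The regret differs from that of always pulling the quiet arm by at most this amount. ∎

### A.4 Proof Of Theorem 2

For $y\in(0,m)$, let $\gamma(y)=\inf_{0\le x<y}\mathrm{kl}(x,m)/d(x,y)$. Since $d\le\mathrm{kl}$, we have $\gamma(y)\ge1$. The ratio diverges as $x\uparrow y$, so $\gamma(\cdot)$ is continuous.

**Upper bound.** Fix $0\le x<y<u$ and let $k=\lfloor f(2h)/d(x,y)\rfloor+1$. In the stationary problem $(m,u)$, suppose that the first $k$ rewards of arm 1 average at most $x$, and that all running averages of arm 2 are at least $y$. By Cramér's theorem this has probability $h^{-\mathrm{kl}(x,m)/d(x,y)-o(1)}$.

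With $k$ samples, arm 1 then has index below $y$ up to age $2h$, so arm 2 gets $h$ pulls. Arm 1 gets $h$ pulls by age $h^C$ as in Section A.2. Optimizing $x$ and letting $y\uparrow u$ improves the bound in Lemma 1 to $h^{-\gamma-o(1)}$. Section A.3 then gives $\mathbb E[N]\le h^{\gamma+o(1)}$.

**Lower bound.** Fix $\xi<\xi_1<\xi_2<1$. We claim that an epoch lasts more than $3T^{\xi_2}$ steps with probability at most $h^{-\gamma+o(1)}$. A union bound over the first epochs then gives $N\ge h^{\gamma-o(1)}$ with probability tending to one. Since $h=(\log T)^{1+o(1)}$, both assertions about $N$ follow, using Markov's inequality for the upper tail.

Once arm 2 is marked with $v$, Lemma 4(iii) ends a regular epoch by the next low segment of length at least $\ell$. Except with negligible probability, that segment begins within $T^{\xi_2}$ steps. So it suffices to obtain this mark, or an alarm, by age $T^{\xi_2}$.

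If the epoch begins high, Assumption 2 gives this by age $h^{\gamma+2}$, with failure probability $\mathcal O(h^{-\gamma})$. Suppose that it begins low.

*Step 1: arm 2 is rarely over-sampled.* For fixed $y<m$, as $t_0\to\infty$,
$$\Pr\{U_1(t)\le y\text{ for some }t\ge t_0\}\le t_0^{-\gamma(y)+o(1)}.\tag{4}$$
Indeed, the event requires an $n$ for which the rewards of arm 1 satisfy $\bar x_{1:n}<y$ and $n\,\mathrm{kl}(\bar x_{1:n},m)\ge\gamma(y)\log t_0$. Each $n\le C\log t_0$ contributes at most $t_0^{-\gamma(y)}$. By (3), all larger $n$ together contribute at most $t_0^{-C\mathrm{kl}(y,m)}$. Taking $C$ large proves (4).

Let $t_*=\lceil T^{\xi/2}\rceil$ and $n_*=\lceil\frac34\xi\log T/d(u,m)\rceil$, and fix a small $\zeta>0$. Except with negligible probability, no change occurs by age $t_*$, and the first $n_*$ low rewards of arm 2 average at most $u+\zeta$.

Suppose that pull $n_*+1$ of arm 2 occurs at an age $t\le t_*$. Then $U_1(t)\le U_2(t)$. If $t\le h^{\gamma+1}$, then (1) gives $U_2(t)\le u+2\zeta$. In any case, $U_2(t)\le y'$ for a constant $y'<m$, because $f(t_*)=(\xi/2+o(1))\log T$. By (4), such a pull has probability at most
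$$n_*^{-\gamma(u+2\zeta)+o(1)}+h^{-\gamma-1+o(1)}.$$
Letting $\zeta\downarrow0$ makes this $h^{-\gamma+o(1)}$.

Put $d^+(x,q)=d(x,q)\mathbf 1[x<q]$ and $W=n_2\,d^+(\hat\mu_2,m)$. If $n_2\le n_*$ at age $t_*$, then at that age
$$W\le\xi\log T,\tag{5}$$
except with negligible probability. This is immediate for $n_2\le cn_*$ with $c$ small, and follows from (3) for larger $n_2$.

*Step 2: the rule for later pulls.* Except with negligible probability, $|\hat\mu_1-m|\le\sqrt{2\log T/n_1}$ throughout. After age $t_*$, and while $n_2\le h^3$, this gives $|U_1(t)-m|\le CT^{-\xi/4}\sqrt{\log T}$. The function $d^+(x,q)$ is Lipschitz in $q$ near $m$, uniformly in $x$. So, with $\omega=T^{-\xi/6}$,
$$\text{arm 2 is pulled if }W\le f(t)-\omega,\quad\text{and is not pulled if }W\ge f(t)+\omega.\tag{6}$$
Boone (2023) uses a similar random-walk description of index policies in stationary problems.

The function $(s,n)\mapsto n\,d^+(s/n,m)$ is convex and positively homogeneous, hence subadditive. It vanishes when $s\ge mn$. Three facts follow:

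- One pull raises $W$ by at most $d(0,m)$.
- A run of rewards with average at least $m$ does not raise $W$.
- A reward of 1 multiplies $W$ by at most $1-(1-m)/n_2$.

For the third, the new value is zero if $mn-s\le1-m$. Otherwise, $(s+1,n+1)$ is the sum of $\big(1-\frac{1-m}{mn-s}\big)(s,n)$ and a pair with ratio $m$.

*Step 3: each pull in a high step may lead to the mark.* An *attempt* starts whenever arm 2 is pulled in a high step and no attempt is running. It succeeds if the segment lasts $h$ more steps, the first reward is 1, and the running averages of the next $h-1$ rewards stay at least $m$. It stops as soon as one of these conditions fails.

By Step 2, a first reward of 1 brings $W$ below $f(t)-\omega$, and $W$ stays there while the attempt runs. So arm 2 is pulled in every step of an attempt, and success gives the mark or an alarm. Each attempt succeeds with conditional probability at least $c$.

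The probability of $h$ consecutive failures is negligible. Otherwise, at most $h^2$ high pulls occur up to the first success. If $n_2$ reaches $h^3$ in that time, Azuma's inequality gives $W\ge ch^3$, except with negligible probability, and (6) stops further pulls. So the restriction $n_2\le h^3$ holds up to the first success.

*Step 4: there are enough attempts.* We stop the process if one of the exceptional events above occurs. By (5) and Step 2, $W\le f(t)+d(0,m)+1$ for $t\ge T^\xi$. Let $\lambda=\lceil e^{d(0,m)+2}\rceil$. Since $f(\lambda t)\ge f(t)+\log\lambda$, arm 2 is pulled in every age window $[t,\lambda t]$ with $t\ge T^\xi$.

For $t\ge T^{\xi_1}$, the window $[t,2t]$ contains $\lceil1/\eta\rceil$ consecutive pulls of arm 1, because $n_2\le h^3$. Consider the first pull of arm 2 after the first such stretch. It occurs by age $2\lambda t$.

Rewards of arm 1 carry no information about the environment. Condition on all earlier actions and rewards, and on the environment up to the previous pull of arm 2. The new pull then falls in a high step with probability at least $\pi(1-e^{-1})$, in which case it starts an attempt.

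There are $c\log T$ disjoint windows $[t,2\lambda t]$ between ages $T^{\xi_1}$ and $T^{\xi_2}$. The probability that all of them fail is negligible, which proves the claim.

**The value of $\gamma$.** For klUCB, let $\gamma_0=\mathrm{kl}(0,m)/\mathrm{kl}(0,u)>1$. The function $\mathrm{kl}(x,m)-\gamma_0\mathrm{kl}(x,u)$ is concave, zero at $x=0$ and positive at $x=u$. So $\gamma=\gamma_0$. For UCB, Pinsker's inequality gives $\gamma\ge4\inf_{0\le x<u}(m-x)^2/(u-x)^2=4(m/u)^2$. ∎

### A.5 Proof Of Corollary 1

The regret of QCD+ is given by Theorem 1, so consider the base alone. By the maximal ergodic inequality, with probability at least $1-4(1-\pi)/(v-m)$, the fraction of low steps in every $[1,t]$ is at most $(v-m)/4$. On this event the first step is high.

We discard three further events of probability $o(1)$: a change in the first $2h+1$ steps; $h$ pulls of arm 1 in those steps; and an empirical mean of at least $h$ rewards deviating from the average of their true means by more than $\sqrt{2\log T/h}$.

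Suppose arm 1 has exactly $h$ samples at a step $t\ge2h+2$. Its index is at most $m+o(1)$. Arm 2 has at least $t/2$ samples, so $\hat\mu_2\ge v-(v-m)/2-o(1)$, and arm 2 is pulled. Thus arm 1 gets at most $h$ pulls, and the regret is at most $h$ plus the number of low steps. Charging $T$ on the excluded events proves the bound. ∎

### A.6 Proof Of Lemma 2

Let $n=s+r$, $\bar\mu=(s+1)/(n+2)$, $a=\mathbb E[\vartheta\mid\vartheta>m]$ and $b=\mathbb E[\vartheta\mid\vartheta<m]$. By Bayes' rule,
$$\frac{V(s+1,r)}{V}=\frac ba\le\min\Big\{\frac{\bar\mu}{m},\frac{m}{\bar\mu}\Big\},\qquad\frac{V(s,r+1)}{V}=\frac{1-b}{1-a}.\tag{7}$$
In particular, the series defining $X$ converges, and the first identity of the lemma is immediate.

By (7), $V(s,r+1)-V=\frac a{1-a}\big(V-V(s+1,r)\big)$. Also $(1-m)\frac a{1-a}=m+\psi$, where $\psi=\frac{a-m}{1-a}\ge0$. Let a subscript $j$ refer to the state $(s+j,r)$. Summing over $j$ gives the second identity, with
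$$e/p=\sum_{j\ge0}\psi_j(V_j-V_{j+1})\ge0.$$

To bound $\psi$, we use $p=\Pr\{\mathrm{Bin}(n+1,m)\le s\}$. Put $\Lambda=1+\log\frac1{1-p}$ and $z=\big(\frac{s+1}{n+1}-m\big)_+$. Hoeffding's inequality gives $2(n+1)z^2\le\Lambda$. We need three estimates.

1. The posterior is log-concave, so its hazard rate is non-decreasing. The hazard rate integrates to $\log(1/p)$ on $[0,m]$, so it is at least $\log(1/p)$ beyond $m$. Hence $a-m\le1/\log(1/p)$.
2. For $n\ge1$, the log-density has second derivative at most $-n$, and its mode on $[m,1]$ is at most $m+z$. Comparison with a half-normal distribution gives $a-m\le z+n^{-1/2}$. Hence $a-m\le C\sqrt{\Lambda/(n+1)}$ for all $n\ge0$.
3. We have $1-a=(1-\bar\mu)\,p(s,r+1)/p\ge(1-m)(1-\bar\mu)$. If $z\le(1-m)/2$, then $1-\bar\mu\ge(1-m)/2$. Otherwise $1/(1-\bar\mu)\le n+2\le C\Lambda$. Hence $1/(1-a)\le C\Lambda$.

Since $1/p=1+V$ and $\Lambda=1+\log(1+1/V)$, these estimates give $\psi_j\le\Phi(V_j)$, where
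$$\Phi(x)=\frac{C\,(1+\log(1+1/x))^{3/2}}{\max\{\sqrt{n+1},\ \log(1+x)\}}.$$
The function $\Phi$ is decreasing, so
$$e/p\le\int_0^V\Phi(x)\,dx\le\frac{C(1+V)}{\max\{\sqrt{n+1},\ \log(1+V)\}}.$$
This is the stated bound on $e$. Formula (2) follows because the two increments have probabilities $p\mu$ and $p(1-\mu)$. ∎

We will also need the following consequence of (7):
$$X\le CV\quad\text{whenever }\bar\mu\le(u+m)/2.\tag{8}$$
In that case $V_{j+1}/V_j\le1-c$ both for $j\le c(n+2)$ and for $j\ge C(n+2)$, and the ratio is at most 1 in between. So $\sum_jV_j/V\le1/c+C(n+2)(1-c)^{c(n+2)}$, which is bounded.

### A.7 Proof Of Corollary 2

Sum (2) over time and use $X\ge0$. The expected shortfall relative to arm 2 is at most $X(0,0)+\mathbb E\sum_te_t$, where $e_t$ is the value of $e$ at step $t$. We have $e_t\le C/\log T$ unless $n\le\log^2T$ and $p\ge T^{-1/2}$. Each step of the latter kind increases $n$ with probability at least $T^{-1/2}$, so there are $\mathcal O(\sqrt T\log^2T)$ of them in expectation.

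The expected shortfall relative to arm 1 is the final value of $\mathbb E[mn-s]$. Once $mn-s\ge2\sqrt{T\log T}$, Hoeffding's inequality gives $p\le T^{-8}$. This shortfall is therefore $\mathcal O(\sqrt{T\log T})$. ∎

### A.8 Proof Of Theorem 3

Write $g_+=v-m$, $g_-=m-u$ and $\kappa=\pi g_+-(1-\pi)g_-$. Let $G$ and $B$ count the pulls of arm 2 in high and low steps, respectively. Then
$$\mathrm{Reg}_{\mathrm D}(T)=\pi g_+T-\big(g_+\mathbb E[G]-g_-\mathbb E[B]\big).$$
We must show that the term in parentheses, which we call the *gain*, equals $\kappa_+T+o(T)$.

For $\mathrm{TS}_m$, replace (R2) by the condition that, when $n_2\ge h$ and $|\hat\mu_2-m|\ge g/2$, arm 2 is pulled exactly if $\hat\mu_2>m$. Irregularity still has probability at most $T^{-3}$, and Lemma 4(i) is unchanged. In a regular epoch, arm 2 is never pulled once marked with $u$, and always pulled once marked with $v$.

By Lemma 3(a), an epoch raises an alarm before the next change with probability $o(1)$. So $\mathbb E[N]\le1+\eta T+o(1)\mathbb E[N]$, which gives $\mathbb E[N]=\mathcal O(\eta T)$. It follows that $\mathbb E[B]=\mathcal O(h\eta T)=o(T)$.

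For fixed $k$, an epoch spends $\mathcal O(1)$ expected steps with $n_2<k$, because $p\ge(1-m)^{n_2+1}$. In all other steps $e_t\le C/\sqrt k$. Hence the expected sum of the errors $e_t$ is $o(T)$ over the horizon, and $o(t)$ over the first $t$ steps of one epoch.

*Step 1: the gain is at least $\kappa_+T-o(T)$.* It is at least $-g_-\mathbb E[B]=-o(T)$. Also, the increments of the debt within an epoch sum to at least $-X(0,0)$. Summing (2) therefore gives
$$\mathbb E\sum_t\mathbf 1[A_t=1]\big(\theta_t(2)-m\big)\le X(0,0)\,\mathbb E[N]+o(T)=o(T).$$
The gain equals $\kappa T$ minus the left side.

*Step 2: gains require restarts in low segments.* Let $N_-$ count the epochs that begin in a low step. We show that
$$\mathbb E[G]\le\frac{\mathbb E[N_-]}{\eta(1-\pi)}+o(T).\tag{9}$$
Call a high segment *opened* as soon as an epoch begins in it or arm 2 has been pulled $h$ times in it. At most $h$ pulls of arm 2 precede the opening, and the remaining length has mean at most $1/(\eta(1-\pi))$.

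If an epoch begins in the segment, consider the first such epoch. By (2), it makes $o(h)$ expected pulls of arm 1 in $2h$ high steps. With probability $1-o(1)$, it therefore marks arm 2 with $v$ and survives the segment. If no epoch begins in an opened segment, then arm 2 is marked with $v$ or an alarm falls on the segment's last step.

The next low segment is longer than $h$ with probability $1-o(1)$. A regular epoch that has marked arm 2 with $v$ keeps pulling it, and by Lemma 4(i) raises an alarm within $h$ low steps. Thus, apart from irregular epochs and one segment cut by the horizon, each opening is followed by a new epoch in the next low segment with probability $1-o(1)$. There are $\mathcal O(\eta T)$ segments in expectation, so (9) follows.

If $\kappa>0$, then Step 1 and (9) give $\mathbb E[N]\ge c\eta T$. This proves the assertion about $N$.

For an epoch that begins low, let $D(R)$ be $\eta$ times its expected number of low steps at ages up to $R/\eta$. Continue the last epoch past the horizon if necessary. Epochs are disjoint, so $\mathbb E[N_-]D(R)/\eta\le(1-\pi)(T+R/\eta)$. By (9), if $D(R)\ge M$ for fixed $R$ and $M>0$, then the gain is at most $g_+T/M+o(T)$. It remains to prove:

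> If $\kappa_+M<g_+$, then there is a fixed $R$ with $D(R)>M$ for all large $T$.

*Step 3: an inequality for one epoch.* Start $\mathrm{TS}_m$ in a low step, without the detector. Fix $\zeta>0$ and $R\ge1$. Let $\tau$ be the first high step that starts with $V\le\zeta/\eta$, and let $\tau_R=\min\{\tau,\lceil R/\eta\rceil\}$. Let $L_R$ and $H_R$ be $\eta$ times the expected numbers of low and high steps before $\tau_R$. Put $\rho_R=R\Pr\{\tau>R/\eta\}$, and let $X_t$ be the debt at the start of step $t$. Below, $C$ does not depend on $\zeta$ or $R$.

Before $\tau_R$, arm 2 is pulled in at most $R/\zeta$ high steps in expectation. Compare with the law $P_0$ under which the environment evolves in the same way but all rewards of arm 2 have mean $u$. Up to $\tau_R$, the relative entropy of the true law with respect to $P_0$ is at most $(R/\zeta)\,\mathrm{kl}(v,u)$. This is bounded, so events of $P_0$-probability $o(1)$ also have true probability $o(1)$.

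Let $E$ be the event that, up to $\tau_R$:

- the detector would raise no alarm;
- arm 2 is pulled at most $h$ times;
- the final posterior mean is at most $(u+m)/2$.

Under $P_0$, each condition holds with probability $1-o(1)$. The first follows from Lemma 3(a) and the second from Hoeffding's inequality. The third follows from the strong law, since $\tau_R$, and hence $n_2$, tends to infinity in probability. So $\Pr(E)=1-o(1)$. This gives $D(R)\ge L_R-o(1)$ and, by (2),
$$\eta\,\mathbb E[X_{\tau_R}]=g_-L_R-g_+H_R+o(1).\tag{10}$$

The debt has bounded drift. With probability $p$ it jumps by at most $C/p$, and $1/p\le C(1+X)$. So $X^2$ has drift at most $C(1+X)$. By (2), $\eta\,\mathbb E[X_{t\wedge\tau_R}]\le L_R+o(1)$ uniformly in $t$. Hence $\eta^2\,\mathbb E[X_{\tau_R}^2]\le CRL_R+o(1)$.

On $E\cap\{\tau\le R/\eta\}$, (8) gives $\eta X_{\tau_R}\le C\zeta$. Applying the Cauchy–Schwarz inequality on the complement and using (10),
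$$g_-L_R-g_+H_R\le C\zeta+C\sqrt{L_R\rho_R}+o(1).\tag{11}$$

The indicator of a high step has drift $\eta\pi$ in low steps and $-\eta(1-\pi)$ in high steps. Therefore
$$\pi L_R-(1-\pi)H_R=\Pr\{\text{step }\tau_R\text{ is high}\}\ge(1-\rho_R)_+.\tag{12}$$
Multiply (12) by $g_+$ and subtract $1-\pi$ times (11). The terms in $H_R$ cancel, leaving
$$\kappa L_R\ge g_+(1-\rho_R)-C\zeta-C\sqrt{L_R\rho_R}-o(1).\tag{13}$$

*Step 4: conclusion.* Fix an integer $J$, and suppose that $D(2^J)\le M$ along a sequence of horizons. Then $L_R\le M+o(1)$ for all $R\le2^J$. By (12), $L_R+H_R\le L_R/(1-\pi)$, so
$$\frac12\sum_{j=1}^J\rho_{2^j}\le\mathbb E\min\{\eta\tau,2^J\}\le\frac{M}{1-\pi}+o(1).$$
Some $R\in\{2,4,\dots,2^J\}$ therefore has $\rho_R\le CM/J+o(1)$. For this $R$, (13) gives
$$\kappa_+M\ge g_+-C\zeta-CM/\sqrt J-o(1).$$
If $\kappa_+M<g_+$, this is impossible for small $\zeta$ and large $J$. Hence $D(2^J)>M$ for all large $T$.

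Finally, let $M\uparrow g_+/\kappa$ if $\kappa>0$, and $M\to\infty$ otherwise. The gain is at most $\kappa_+T+o(T)$, which matches Step 1. ∎
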